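\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HF}{\widehat{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\out}{\omega_{\mathrm{out}}}
\newcommand{\qout}{q_{\mathrm{out}}}

\title{Private Non-smooth Convex Optimization with Approximate Subgradients Needs Superlinear Steps}
\author{Claude}
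\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kulkarni, Lee and Liu used smoothing to solve differentially private Empirical Risk Minimization (ERM) and Stochastic Convex Optimization (SCO) faster than noisy SGD. With $N$ samples in dimension $d=N$, they need $N^{11/8}$ gradient queries instead of $N^{3/2}$. We show that no polynomial speedup is possible if the subgradients are accurate only to a small constant fraction of the target risk, with errors that may depend on earlier query points.
In this model, \emph{every} private algorithm with excess risk $\alpha$ in dimension $d\ge1/\alpha^2$ makes $\widetilde\Omega(\sqrt d/\alpha^2)$ queries, while $O(1/\alpha^2)$ suffice without privacy. The bound is tight, and equals $\widetilde\Theta(N^2/\sqrt d)$ at nearly optimal risk for $d\geq N$. It assumes only that the final output is private.
We also give an algorithm that uses $\widetilde O\big((1+\sqrt{d(\alpha+\kappa)})/\alpha^2\big)$ queries when the oracle error is $\kappa\alpha$. So noisy SGD can be beaten by a polynomial factor exactly when the oracle error is polynomially smaller than the target risk.
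\end{abstract}

\tableofcontents

\section{Introduction}

The statistical cost of differential privacy in convex optimization is well understood, but much less is known about its computational cost. Let $\{f(\cdot,x)\}_{x\in\Xi}$ be convex $G$-Lipschitz losses, let $\K\subset\R^d$ be a closed convex set of diameter $D$, and let $S=(x_1,\dots,x_N)$ be a data set. In Empirical Risk Minimization (ERM) we want to
\[
\text{minimize}\quad \HF(\omega):=\frac1N\sum_{i=1}^Nf(\omega,x_i)\quad\text{over}\quad\omega\in\K.
\]
In Stochastic Convex Optimization (SCO) the records are drawn independently from a distribution $\mathcal P$, and we want to
\[
\text{minimize}\quad F(\omega):=\E_{x\sim\mathcal P}f(\omega,x)\quad\text{over}\quad\omega\in\K.
\]
Unless stated otherwise we normalize $G=D=1$. In informal discussion $\epsilon$ is a constant and logarithmic factors are dropped. The optimal excess risk under $(\epsilon,\delta)$-differential privacy is then $\sqrt d/N$ for ERM \cite{bst14} and $1/\sqrt N+\sqrt d/N$ for SCO \cite{bftt19}.

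For non-smooth losses, the first algorithms with these rates used at least $N^2$ gradients, and Bassily et al.\ \cite{bfgt20} asked whether that is necessary. It is not \cite{afkt21,kll21}. We focus on the over-parameterized regime $d\ge N$, which is summarized in Table~\ref{tab}. Noisy SGD with $1/\alpha^2$ steps and batches of size $\sqrt d$ reaches excess empirical risk $\alpha=\sqrt d/N$ with $N^2/\sqrt d$ gradients. Kulkarni, Lee and Liu \cite{kll21} smooth the objective by convolution and then accelerate, which gives $N^{3/2}/d^{1/8}$. Carmon et al.\ \cite{cjj23} obtain $N^{4/3}$, also by convolution.

These methods make different demands on the gradient oracle. The analysis of noisy SGD uses an answer $g$ at the point $\omega$ only through its norm and the inequality
\begin{equation}\label{eq:sub}
f(\omega,x)-f(u,x)\le\ip{g}{\omega-u}+\zeta\qquad\text{for all }u,
\end{equation}
with $\zeta=0$. If the inequality holds only with some $\zeta>0$, the bound on the empirical risk grows by $\zeta$ and nothing else changes. This is so even if the errors depend on earlier query points, and the privacy proof is unaffected too. Such approximate subgradients arise, for example, when the loss is a maximum that is computed to accuracy $\zeta$. Convolution needs more, namely that the answers at randomly perturbed points average to the gradient of the smoothed objective.

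\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
 & Oracle Error & Gradient Complexity\\
\hline
Noisy SGD \cite{bst14,bfgt20} & $O(\alpha)$ & $N^2$\\
Minibatch noisy SGD \cite{bftt19,afkt21} & $O(\alpha)$ & $N^2/\sqrt d$\\
\cite{kll21} & $0$ & $N^{3/2}/d^{1/8}$\\
\cite{cjj23} & $0$ & $N^{4/3}$\\
Ours, upper bound & $\kappa\alpha$ & $N^{3/2}/d^{1/4}+\sqrt\kappa\,N^2/\sqrt d$\\
\hline
\cite{mn25}, lower bound & $0$ & $N$\\
Ours, lower bound & $\kappa\alpha$ & $\min\{\kappa N^2/\sqrt d,\ \kappa^2d^{3/2}\}$\\
\hline
\end{tabular}
\caption{Private ERM with excess risk $\alpha\approx\sqrt d/N$, for $N\le d\le N^2$ and constant $\epsilon$. Logarithmic factors are omitted. Both lower bounds apply to all private algorithms.}
\label{tab}
\end{table}

It is natural to ask whether the theorems of \cite{kll21} can be improved, by any method, so that they hold under the weaker assumption that suffices for noisy SGD. We show that they cannot.

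\subsection{Our Contributions}

A \emph{$\zeta$-oracle} answers a query $(\omega,i)$ with a value within $\zeta$ of $f(\omega,x_i)$ and a vector satisfying \eqref{eq:sub}. The answer may depend on $x_i$ and on the points queried so far, but not on other records or on earlier indices. An algorithm is private if its output is differentially private for each fixed family of losses and each fixed $\zeta$-oracle. It is $\alpha$-accurate if its expected excess risk is at most $\alpha$ for each of them. Formal definitions are in Section~\ref{sec:prelim}. We write
\[
\kappa=\zeta/\alpha,
\]
and tildes hide factors polylogarithmic in $N$, $d$ and $1/\delta$. Our main result is the following.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\K\subset\R^d$ be a ball of diameter $1$ and let $L=\log(3Nd)$. Suppose $\epsilon\le1$, $\delta\le1/(4N)$, $0<\zeta\le\alpha\le c$ and $\kappa^2d\ge CL$. Every $(\epsilon,\delta)$-differentially private algorithm for $\zeta$-oracles that is $\alpha$-accurate for ERM, or for SCO, has gradient complexity at least
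\[
c\,\kappa\sqrt{\frac dL}\cdot\min\left\{\frac1{\alpha^2},\ \frac{\kappa d}{L}\right\}.
\]
\end{theorem}

The algorithm sees the answers without added noise, may query anywhere in $\R^d$, and may use unlimited computation. Its iterates need not be private. To our knowledge, this is the first lower bound for private convex minimization with $d\ge N$ that is polynomially superlinear in $N$ and places no restriction on the form of the algorithm.

At $d=N$ and optimal risk, the bound is $\widetilde\Omega(\kappa^2N^{3/2})$. So the complexity $N^{11/8}$ of \cite{kll21} is unattainable once $\kappa\gg N^{-1/16}$, and linear time is unattainable once $\kappa\gg N^{-1/4}$. For $d\ge N^{4/3}$, linear time requires $\zeta=\widetilde O(\alpha^2)$. These requirements are caused by privacy: ordinary SGD needs only $O(1/\alpha^2)$ queries to any $(\alpha/2)$-oracle.

We complement the lower bound with an algorithm that benefits from any extra precision.

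\begin{theorem}[Upper Bound]\label{thm:upper}
There are absolute constants $c,C>0$ such that the following holds. Let $\K\subset\R^d$ be closed and convex with diameter at most $1$, and let $\epsilon\le1$ and $0<\alpha,\delta\le1/2$. If $0\le\kappa\le1/8$ and $\alpha\ge C\log^3(N/\delta)\frac{\sqrt d}{\epsilon N}$, there is an $(\epsilon,\delta)$-differentially private algorithm for $\zeta$-oracles that is $\alpha$-accurate for ERM and has gradient complexity
\[
\widetilde O\left(\frac{1+\sqrt{d(\alpha+\kappa)}}{\alpha^2}\right).
\]
The same holds for SCO if $\kappa\le c/\log(1/\alpha)$ and $\alpha\ge C\log^5(N/\delta)\big(\frac1{\sqrt N}+\frac{\sqrt d}{\epsilon N}\big)$.
\end{theorem}

\begin{corollary}
Under the hypotheses of both theorems, if $d\ge1/\alpha^2$ and $\kappa=\widetilde\Omega(1)$, the optimal gradient complexity of private ERM and of private SCO is $\widetilde\Theta(\sqrt d/\alpha^2)$. For constant $\epsilon$, $d\ge N$ and $\alpha=\widetilde\Theta(\sqrt d/N)$, this is $\widetilde\Theta(N^2/\sqrt d)$.
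\end{corollary}

Conversely, if $\kappa\le\alpha^{\Omega(1)}$, Theorem~\ref{thm:upper} beats $\sqrt d/\alpha^2$ by a power of $1/\alpha$. With exact subgradients and $d\ge N$ it gives $N^{3/2}/d^{1/4}$, which improves the earlier upper bounds in Table~\ref{tab}.

We note what is not proved. Theorem~\ref{thm:lower} says nothing about exact subgradients. Its hard oracle remembers $O(\log(Nd))$ bits about earlier query points, and we do not know whether the bound holds for oracles without memory. Our two bounds do not match when $\kappa$ is polynomially small or when $d\ll1/\alpha^2$.

\subsection{Our Techniques}

We describe the lower bound for constant $\kappa$. The losses hide $K\approx1/\alpha^2$ random directions $v_1,\dots,v_K$, and each record carries its own noisy copy of each direction. The slack $\zeta$ lets the oracle reveal the directions one at a time. At level $k$ it answers as if $v_{k+1},\dots,v_K$ did not exist. The losses grow steeply away from a path through the hidden directions. Because of this, the oracle can stay at level $k$ until the part of a query orthogonal to $v_1,\dots,v_{k-1}$ has \emph{constant} correlation with $v_k$. If the algorithm finds such a query after seeing far fewer than $\sqrt d$ noisy copies, the query identifies one of the records.

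This gives a bound of about $K\sqrt d$ if the query points are private. A general algorithm, however, may make non-private queries and try to protect only its output. To handle this, the oracle remembers the record identified at one random level. After level $K$ it reveals one last direction, tilted slightly toward a codeword for that record. The tilt is within the allowed error. An accurate output has to follow the last direction, and the algorithm cannot separate the direction from the tilt. Hence the output itself identifies a record.

The algorithm follows the outline of \cite{kll21}: smooth, accelerate, and run $T$ subsampled phases at a total cost of about $N\sqrt T$. Their analysis uses the worst-case smoothness $\sqrt d/\alpha$ of the convolved function, which leads to $T\approx d^{1/4}/\alpha$. We instead move the query point during each phase, using tree aggregation to keep it private. We then compare each query with a reference point that carries \emph{the same privacy noise}. The reference point before noise is independent of that noise, so the noise merely enlarges the smoothing radius a little. In effect the smoothness is $1/\alpha$, and $T\approx1/\alpha+\kappa/\alpha^2$ phases suffice in high dimension.

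\subsection{Closely Related Work}

The closest work is by Menart and Nikolov \cite{mn25}. They prove an $\widetilde\Omega(\sqrt d/\alpha)$ bound for all private algorithms, which is linear in $N$ at the optimal risk. They also state an $\Omega(\min\{\sqrt d/\alpha^2,d/\log(1/\alpha)\})$ bound for exact subgradients when the optimizer sees only private messages about minibatches. The idea of charging $\sqrt d$ queries for each of $1/\alpha^2$ hidden vectors is theirs. That statement concerns a restricted class of algorithms and is at most linear at $d=N$. We do not use it.\footnote{There is a discrepancy between that statement, in the arXiv version, and Theorem~\ref{thm:upper}. With an exact memoryless oracle, each noisy sum in Algorithm~\ref{alg:main} can be recomputed as a separate minibatch at a logarithmic overhead. This puts the algorithm in their model, and for $d=\alpha^{-5}$ its cost is below their stated bound.}

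Hiding directions in a maximum of linear functions goes back to Nemirovski \cite{nem94}, and confining the queries by a wall function to Bubeck et al.\ \cite{bjl19}. The identification step is a Gaussian fingerprinting argument \cite{buv14,dss15}, used interactively as in \cite{hu14}. Privacy against inputs that react to the algorithm is studied in \cite{jrss23,afkt23}, where the intermediate outputs are required to be private.

Devolder, Glineur and Nesterov \cite{dgn14,dgn13} showed that oracle errors limit acceleration for smooth problems and that one should then use less momentum, as we do. Our algorithm also uses randomized smoothing \cite{dbw12}, the averaging scheme of \cite{cut19}, and tree aggregation \cite{dnpr10,css11,kms21}. Tree aggregation was combined with momentum for smooth losses in \cite{ztc22,cgt24}.

\subsection*{Road map}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:hard} constructs the hard instance, which is common to both problems. Section~\ref{sec:erm} proves the two theorems for ERM and Section~\ref{sec:sco} proves them for SCO. The privacy analysis of the algorithm is in Appendix~\ref{app}.

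\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, logarithms are natural, and $[M]=\{1,\dots,M\}$.

\subsection{Convex Optimization}

\begin{definition}[$\zeta$-Tangent]
Let $f:\R^d\to\R$ be convex and $G$-Lipschitz. An affine function $\ell$ is a \emph{$\zeta$-tangent} of $f$ at $\omega$ if $\|\nabla\ell\|\le G$, $\ell\le f$ on $\R^d$, and $\ell(\omega)\ge f(\omega)-\zeta$. A \emph{tangent} is a $0$-tangent.
\end{definition}

A tangent is the same as an exact value together with a subgradient. The slope $g=\nabla\ell$ of a $\zeta$-tangent satisfies \eqref{eq:sub}.

\begin{definition}[$\zeta$-Oracle]\label{def:oracle}
Let $\{f(\cdot,x)\}_{x\in\Xi}$ be convex and $G$-Lipschitz on $\R^d$. A \emph{$\zeta$-oracle} is a deterministic map $\Or$ that takes points $\omega_1,\dots,\omega_t\in\R^d$ and a record $x\in\Xi$, and returns a $\zeta$-tangent of $f(\cdot,x)$ at $\omega_t$.
\end{definition}

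An algorithm knows $\K$ and the numerical parameters, and accesses the losses and the data only through the oracle. At step $t$ it chooses $(\omega_t,i_t)\in\R^d\times[N]$, using its coins and all earlier answers, and receives $\Or(\omega_1,\dots,\omega_t;x_{i_t})$. At the end it returns $\out\in\K$. Its \emph{gradient complexity} is the largest number of queries it can make. All maps are assumed measurable.

\begin{definition}[Accuracy]
An algorithm is \emph{$\alpha$-accurate for ERM} if $\E[\HF(\out)]-\min_\K\HF\le\alpha$ for every family of losses, every $\zeta$-oracle and every $S\in\Xi^N$. It is \emph{$\alpha$-accurate for SCO} if $\E[F(\out)]-\min_\K F\le\alpha$ for every family, every $\zeta$-oracle and every $\mathcal P$, where $S\sim\mathcal P^N$.
\end{definition}

\subsection{Differential Privacy}

\begin{definition}[Differential privacy]
An algorithm $\A$ for $\zeta$-oracles is \emph{$(\epsilon,\delta)$-differentially private} if, for every family of losses, every $\zeta$-oracle $\Or$, all $S,S'\in\Xi^N$ differing in one record, and every event $U$,
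\[
\Pr[\A^{\Or}(S)\in U]\le e^\epsilon\Pr[\A^{\Or}(S')\in U]+\delta .
\]
\end{definition}

The same oracle appears on both sides. Gradient perturbation methods, including those of \cite{kll21}, satisfy this definition with no additional noise. Their query points are computed from earlier noisy sums and independent randomness, and given these points, each answer is a bounded function of one record.

\section{A Hard Instance for DP Convex Optimization}\label{sec:hard}

In this section $G=4$ and $\K$ is the ball of radius $9$ around the origin. We rescale in Section~\ref{sec:ermlower}. Set
\[
n=\lfloor d/2\rfloor,\qquad M=100N,\qquad L=\log(3Nd),\qquad \theta=\sqrt{40L/n}.
\]
The construction depends on a real number $\gamma$ and an integer $K$ with
\begin{equation}\label{eq:params}
40\theta\le\gamma\le\frac12,\qquad 100\le K\le\frac{\gamma}{64\theta^2}.
\end{equation}
Let $a=1/\sqrt K$. Then $a\le1/10$, $\theta\le a/8$, $16\theta^2/a\le\gamma a$, $K\le n/10$ and $n\ge10^5L$. We use the following tail bound repeatedly. If $X$ is centered and sub-Gaussian with variance proxy at most $2/n$, then
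\begin{equation}\label{eq:tail}
\Pr[|X|>\theta]\le2e^{-n\theta^2/4}=2(3Nd)^{-10}.
\end{equation}

\subsection{The Losses}

The universe is $\Xi=[M]$. Write $\omega=(p,q)\in\R^n\times\R^n$, ignoring the last coordinate if $d$ is odd.

For $k=1,\dots,K$ in turn, let $P_k$ be the orthogonal projection of $\R^n$ onto $\{v_1,\dots,v_{k-1}\}^\perp$, and draw the \emph{level-$k$ vectors} $v_k,u_{k,1},\dots,u_{k,M}$ independently from $\N(0,P_k/n)$. Put $z_{k,b}=v_k+u_{k,b}$. Independently, draw $s,s_1,\dots,s_M$ from $\N(0,I_n/n)$, and draw $J$ uniformly from $[K]$. An \emph{instance} is an outcome of all these draws.

For $0\le j\le K$, define a point $y_j$, a height $h_j$ and a wall function $W_j$ by
\begin{equation}\label{eq:wall}
y_j=4a\sum_{i=1}^jv_i,\qquad h_j=\frac{ja^3}4,\qquad
W_j(p)=\max_{\|g\|\le1}\ \min_{0\le i\le j}\big\{\ip g{p-y_i}+h_i\big\}.
\end{equation}
For fixed $g$, the inner minimum is an affine function of $p$ with slope $g$. So $W_j$ is convex and $1$-Lipschitz. Also $W_0\ge W_1\ge\dots\ge W_K$. The loss of record $b$ is
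\begin{equation}\label{eq:loss}
f(\omega,b)=\max\Big\{W_K(p),\ \ \|q\|-2,\ \ \max_{1\le j\le K}\big(a-\ip{z_{j,b}}p\big),\ \ a-a\ip sq\Big\}.
\end{equation}

Call the instance \emph{regular} if all of $v_k,u_{k,b},s,s_b$ have squared norm in $[1/2,4]$, and $|\ip{u_{k,b}}{y_K}|\le a$ for all $k,b$.

\begin{lemma}\label{lem:regular}
The instance is regular with probability at least $0.95$. For a regular instance, the losses are convex and $4$-Lipschitz, and some $\omega^\circ\in\K$ satisfies $f(\omega^\circ,b)\le a/4$ for every $b$.
\end{lemma}

\begin{proof}
Every $P_k$ has rank at least $0.9n$. By the usual chi-squared tail bounds, each norm condition fails with probability at most $2e^{-n/25}$. The $v_k$ are orthogonal, so $\|y_K\|\le8$ if their norm conditions hold. Given such $v_1,\dots,v_K$, the variable $\ip{u_{k,b}}{y_K}$ is centered Gaussian with variance at most $64/n$. Since $8\theta\le a$, the first claim follows from \eqref{eq:tail} and a union bound.

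For a regular instance, each term in \eqref{eq:loss} is convex and $4$-Lipschitz. Let $\omega^\circ=(y_K,s/\|s\|^2)$, so that $\|\omega^\circ\|^2\le66$. At this point the first term is at most $h_K=a/4$, the second is negative, and the last is zero. Finally,
\[
a-\ip{z_{j,b}}{y_K}=a-4a\|v_j\|^2-\ip{u_{j,b}}{y_K}\le a-2a+a=0.\qedhere
\]
\end{proof}

\subsection{The Oracle}

The oracle keeps a level $k\in[K+1]$ and a suspect $\hat b\in[M]$. It answers according to a surrogate loss. For $k\le K$ the surrogate omits everything beyond level $k$:
\[
f_k(\omega,b)=\max\Big\{W_{k-1}(p),\ \ \|q\|-2,\ \ \max_{1\le j\le k}\big(a-\ip{z_{j,b}}p\big)\Big\}.
\]
The last surrogate $f_{K+1}(\omega,b)$ is \eqref{eq:loss} with $s$ replaced by $s+\gamma s_{\hat b}$.

By \emph{the} tangent of a surrogate at $\omega$ we mean a tangent of the first term that attains the maximum. If that term is a wall, we take the affine function in \eqref{eq:wall} given by the maximizer $g$ of least norm. This $g$ is unique, because the maximizers form a compact convex set. The other terms are differentiable wherever they attain the maximum, since the walls are non-negative.

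For $p\in\R^n$, let $e_k(p)=P_kp/\|P_kp\|$, with $e_k(p)=0$ if $P_kp=0$. A query $(p,q)$ \emph{crosses level $k$} if
\[
\max\Big\{|\ip{v_k}{e_k(p)}|,\ \max_{b\in[M]}|\ip{u_{k,b}}{e_k(p)}|\Big\}>\gamma .
\]
Ties in an $\arg\max$ are broken toward the smallest index.

\begin{algorithm}[H]
\caption{The hard oracle}\label{alg:oracle}
{\bf State:} $k$ and $\hat b$, both initially $1$\;
{\bf Input:} A query point $\omega=(p,q)$ and a record $b$\;
\While{$k\le K$ and $\omega$ crosses level $k$}{
 If $k=J$, set $\hat b\leftarrow\arg\max_{b'\in[M]}|\ip{u_{k,b'}}{e_k(p)}|$\;
 Set $k\leftarrow k+1$\;
}
Let $\ell$ be the tangent of $f_k(\cdot,b)$ at $\omega$\;
{\bf Safeguard:} If $\ell-6\gamma a$ is not a $12\gamma a$-tangent of $f(\cdot,b)$ at $\omega$, return a tangent of $f(\cdot,b)$ at $\omega$\;
{\bf Return:} $\ell-6\gamma a$\;
\end{algorithm}

The state is a function of the query points alone. By the safeguard, Algorithm~\ref{alg:oracle} is a $12\gamma a$-oracle in the sense of Definition~\ref{def:oracle} for every regular instance. The main result of this section is the following.

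\begin{theorem}\label{thm:hard}
Let $S$ be uniform on $[M]^N$. Let $\A$ make at most $Q\le K\gamma/(12\theta)$ queries and return $\out=(p_{\mathrm{out}},\qout)\in\K$. Suppose that $\Pr[\ip s{\qout}\ge1/2]\ge3/4$ for every regular instance, when $\A$ is run with Algorithm~\ref{alg:oracle}. Then $\A$ is not $(1,\frac1{4N})$-differentially private for $12\gamma a$-oracles.
\end{theorem}

\subsection{Analysis}

The safeguard looks at all the hidden vectors, so we first remove it. The \emph{ideal run} is the interaction of $\A$ with Algorithm~\ref{alg:oracle} without the safeguard. It is defined for every instance, regular or not. For this purpose we extend $\A$ arbitrarily to answers that no valid oracle would give, keeping the bound $Q$ and an output in $\K$.

A query is \emph{tested at level $k$} if the loop checks whether it crosses level $k$. For query $t$, let $B_{k,t}$ be the set of records on which an earlier query was answered at level $k$. All these records belong to $S$.

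\begin{lemma}\label{lem:typical}
With probability at least $0.95$, the ideal run has the following properties. For every $k\le K$ and every query $\omega_t=(p,q)$ tested at level $k$, writing $e=e_k(p)$ and $B=B_{k,t}$,
\begin{enumerate}
\item[(a)] $|\ip{z_{j,b}}e|\le\theta$ and $\big|\sum_{i=k+1}^j\ip{v_i}e\big|\le\theta\sqrt{j-k}$ for all $k<j\le K$ and all $b$, and $|\ip sq|\le\theta\|q\|$;
\item[(b)] $|\ip{u_{k,b}}e|\le\theta$ for all $b\notin B$, and $\big|\ip{v_k-\sum_{b\in B}u_{k,b}}e\big|\le\theta\sqrt{|B|+1}$.
\end{enumerate}
Moreover, if $\hat b$ is the final suspect, then
\begin{enumerate}
\item[(c)] $|\ip{s_{\hat b}-\gamma s}{\qout}|\le9\theta$, and $|\ip{s_b}{\qout}|\le9\theta$ for all $b\ne\hat b$;
\item[(d)] if the run does not reach level $K+1$, then $|\ip s{\qout}|\le9\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S$, $J$ and the coins of $\A$. For $k\le K$, the \emph{$k$-frozen run} is the ideal run modified so that the loop stops when the level reaches $k$. If query $t$ of the ideal run is tested at level $k$, then no earlier query crossed level $k$ in the loop. In that case $\omega_t$ and $B_{k,t}$ are the same in the two runs. So it suffices to prove (a) and (b) for every query of every frozen run. Fix $k$ and $t$, and put $\omega_t=0$ if the $k$-frozen run has already stopped.

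The $k$-frozen run is determined by the vectors of levels $1,\dots,k$. Condition on them. For $j>k$, given also $v_{k+1},\dots,v_{j-1}$, the variables $\ip{v_j}e$ and $\ip{z_{j,b}}e$ are centered Gaussians with variances at most $1/n$ and $2/n$. In particular the sum in (a) is sub-Gaussian with variance proxy $(j-k)/n$. The vector $s$ is independent of $q$. Hence \eqref{eq:tail} applies to each inequality in (a).

For (b), condition only on the vectors of levels below $k$. The $k$-frozen run performs no test at level $k$. An answer at level $k$ on record $b$ uses the level-$k$ vectors only through $z_{k,b}$, because $W_{k-1}$ does not involve $v_k$. Fix a set $B\subseteq[M]$. The event $\{B_{k,t}=B\}$, and the value of $e$ on this event, are determined by $(z_{k,b})_{b\in B}$. Indeed, we can simulate the run up to the choice of $\omega_t$, and abort if a record outside $B$ is needed at level $k$.

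For $b\notin B$, the vector $u_{k,b}$ is independent of $(z_{k,b'})_{b'\in B}$. So is $v_k-\sum_{b\in B}u_{k,b}$, since all these vectors are jointly Gaussian and, for $b'\in B$,
\[
\E\Big[\Big(v_k-\sum_{b\in B}u_{k,b}\Big)(v_k+u_{k,b'})^\top\Big]=\frac{P_k}n-\frac{P_k}n=0 .
\]
Its own covariance is $(|B|+1)P_k/n$. Thus \eqref{eq:tail} applies to each inequality in (b) conditionally on $B_{k,t}=B$, and we average over $B$.

For (c) and (d), return to the ideal run and condition on the vectors of all $K$ levels. The vectors $s,s_1,\dots,s_M$ are not used before level $K+1$. So we have fixed the final suspect $\hat b$, and whether that level is reached. If it is not reached, $\qout$ is fixed too. In either case $\qout$ is a function of $s+\gamma s_{\hat b}$. This vector is independent of $s_b$ for $b\ne\hat b$. It is also uncorrelated with $s_{\hat b}-\gamma s$, hence independent of it. Since $\|\qout\|\le9$, we can apply \eqref{eq:tail} to (c) and (d).

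We have $K\le d$ and $Q\le d^2$, so there are at most $10^3Nd^4$ inequalities in total. A union bound finishes the proof.
\end{proof}

Call the ideal run \emph{typical} if (a)--(d) hold. The next lemma is where the slack of the oracle is used.

\begin{lemma}\label{lem:valid}
If the instance is regular and the ideal run is typical, every answer in the ideal run is a $12\gamma a$-tangent of the true loss. Consequently the real run coincides with the ideal run.
\end{lemma}

\begin{proof}
All slopes have norm at most $4$ by regularity. Since $a\le1/10$,
\begin{equation}\label{eq:far}
a-a\ip{s'}q\le\|q\|-2\qquad\text{whenever }\|s'\|\le3\text{ and }\|q\|\ge3 .
\end{equation}
Applying this to $s$ and to $s+\gamma s_{\hat b}$ shows that $f_{K+1}=f$ when $\|q\|\ge3$. When $\|q\|<3$, the two differ by at most $a\gamma\|s_{\hat b}\|\|q\|\le6\gamma a$. This proves the claim at level $K+1$.

Now let $\omega=(p,q)$ be answered at a level $k\le K$ on record $b$, and let $\ell$ be the tangent of $f_k(\cdot,b)$ at $\omega$. Write $e=e_k(p)$ and $\rho=\|P_kp\|$. The query was tested at level $k$ and did not cross it, so
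\[
|\ip{v_k}e|\le\gamma,\qquad|\ip{z_{k,b}}e|\le2\gamma .
\]
It is enough to show that $f(\omega,b)\le f_k(\omega,b)+5\gamma a$, and that $\ell\le f(\cdot,b)+5\gamma a$ everywhere.

\emph{The value is nearly correct.} For $j\ge k$, the vector $z_{j,b}$ lies in the range of $P_k$, so $\ip{z_{j,b}}p=\rho\ip{z_{j,b}}e$. Taking $g=e$ in \eqref{eq:wall} gives $W_{k-1}(p)\ge\rho$. Therefore
\[
f_k(\omega,b)\ge\max\{\rho,\ a-2\gamma\rho\}\ge a-4\gamma a .
\]
We check the terms of $f$ that do not appear in $f_k$. First, $W_K\le W_{k-1}$. Next, for $j>k$, property (a) gives $a-\ip{z_{j,b}}p\le a+\theta\rho$. This is at most $\rho$ if $\rho>2a$, and at most $a+2\theta a$ otherwise. Finally, $a-a\ip sq$ is at most $\|q\|-2$ if $\|q\|\ge3$, by \eqref{eq:far}, and at most $a+3\theta a$ otherwise, by (a). As $3\theta\le\gamma$, every term is at most $f_k(\omega,b)+5\gamma a$.

\emph{The tangent is nearly a lower bound.} Every term of $f_k$ other than the wall is also a term of $f$. So we may assume that
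\[
\ell(p',q')=\min_{0\le i\le k-1}\{\ip g{p'-y_i}+h_i\},
\]
where $g$ is the maximizer of least norm for $W_{k-1}(p)$. Projecting $g$ onto the span of $p,v_1,\dots,v_{k-1}$ does not change the objective in \eqref{eq:wall}, so $g$ lies in this span. Hence $P_kg=\mu e$ with $|\mu|\le1$. For $j\ge k$, property (a) now gives
\begin{align*}
\ip g{y_j-y_{k-1}}-(h_j-h_{k-1})
&\le4a\gamma+4a\theta\sqrt{j-k}-\frac{a^3}4(j-k)\\
&\le4a\gamma+\frac{16\theta^2}a\ \le\ 5\gamma a ,
\end{align*}
where we maximized a quadratic in $\sqrt{j-k}$. It follows that $\ell(p',q')\le\ip g{p'-y_j}+h_j+5\gamma a$ for all $0\le j\le K$. Taking the minimum over $j$ gives $\ell(p',q')\le W_K(p')+5\gamma a$, as required.

By induction on the queries, the safeguard is never used in the real run.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $m=\gamma/(3\theta)$. Suppose a typical ideal run reaches level $K+1$ and answers at most $m$ queries at level $J$. Then the final suspect $\hat b$ is a record of $S$.
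\end{lemma}

\begin{proof}
Let query $t$ be the one at which the oracle leaves level $J$, and take $e$ and $B$ as in Lemma~\ref{lem:typical} with $k=J$. Then $|B|\le m$, and $m\ge1$ by \eqref{eq:params}. Suppose that $|\ip{u_{J,b}}e|\le\theta$ for every $b$. By (b),
\[
|\ip{v_J}e|\le m\theta+\theta\sqrt{m+1}\le3m\theta=\gamma ,
\]
so the query would not cross level $J$. Hence $|\ip{u_{J,\hat b}}e|>\theta$. By the first part of (b), $\hat b\in B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $n_k$ be the number of queries answered at level $k$ in the ideal run. The suspect is used only at level $K+1$, so $n_1,\dots,n_K$ do not depend on $J$. Their sum is at most $Q\le Km/4$. Hence $\Pr[n_J>m]\le1/4$.

By Lemmas~\ref{lem:regular} and~\ref{lem:typical} and the hypothesis, with probability at least $1-0.05-0.05-0.25-0.25=0.4$ all of the following hold: the instance is regular, the ideal run is typical, $n_J\le m$, and the real run has $\ip s{\qout}\ge1/2$. On this event the two runs coincide by Lemma~\ref{lem:valid}. They reach level $K+1$ by (d), and $\hat b\in S$ by Lemma~\ref{lem:trace}. By (c) and $\gamma\ge40\theta$,
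\[
\ip{s_{\hat b}}{\qout}\ge\frac\gamma2-9\theta>9\theta\ge\ip{s_b}{\qout}\qquad\text{for all }b\ne\hat b .
\]
So the decoder $\mathrm{Dec}(p,q)=\arg\max_b\ip{s_b}q$ maps $\out$ to a record of $S$. By averaging, there is a fixed regular instance for which
\[
\Pr[\mathrm{Dec}(\A(S))\in S]\ge0.4 .
\]

Fix this instance, and with it the losses, the oracle and the decoder. Let $S^{(i)}$ be $S$ with $x_i$ replaced by an independent copy. If $\A$ were $(1,\frac1{4N})$-differentially private, then
\[
\Pr[\mathrm{Dec}(\A(S))=x_i]\le\exp(1)\Pr[\mathrm{Dec}(\A(S^{(i)}))=x_i]+\frac1{4N}\le\frac3M+\frac1{4N}.
\]
Summing over $i$ gives $\Pr[\mathrm{Dec}(\A(S))\in S]\le0.28$, a contradiction.
\end{proof}

\section{Differentially Private ERM}\label{sec:erm}

We now return to the normalization $G=D=1$. We first derive the lower bound, and then give the algorithm.

\subsection{Lower Bound}\label{sec:ermlower}

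\begin{proof}[Proof of Theorem~\ref{thm:lower} for ERM]
Assume the ball is centered at the origin, and choose
\[
\gamma=\frac\kappa{192},\qquad K=\left\lfloor\min\left\{\frac1{(1152\,\alpha)^2},\ \frac\gamma{64\theta^2}\right\}\right\rfloor .
\]
For suitable constants, $\alpha\le c$ and $\kappa^2d\ge CL$ imply \eqref{eq:params}. Given a regular instance, run the algorithm on the losses $\omega\mapsto\frac{16\alpha}af(18\omega,b)$, with Algorithm~\ref{alg:oracle} rescaled in the same way. The Lipschitz constant is at most $1152\alpha/a\le1$, and the oracle error is $\frac{16\alpha}a\cdot12\gamma a=\zeta$.

Undoing the scaling, we get a private algorithm in the setting of Section~\ref{sec:hard} with expected excess empirical risk at most $a/16$. By Markov's inequality, its excess risk is at most $a/4$ with probability at least $3/4$. In that case \eqref{eq:loss} and Lemma~\ref{lem:regular} give
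\begin{equation}\label{eq:acc}
a-a\ip s{\qout}\le\HF(\out)\le\HF(\omega^\circ)+\frac a4\le\frac a2 ,
\end{equation}
so $\ip s{\qout}\ge1/2$. By Theorem~\ref{thm:hard}, the gradient complexity exceeds
\[
\frac{K\gamma}{12\theta}=\Omega\left(\kappa\sqrt{\frac dL}\cdot\min\left\{\frac1{\alpha^2},\frac{\kappa d}L\right\}\right).\qedhere
\]
\end{proof}

\subsection{Upper Bound}

The notation of Section~\ref{sec:hard} is not used in this subsection.

\subsubsection{Smoothing function}

Let $\omega^*$ minimize $\HF$ over $\K$, and let $\Pi_\K$ be the projection onto $\K$. Define
\[
\Phi(\omega)=\HF(\omega)+\mathrm{dist}(\omega,\K),\qquad\Phi_r(\omega)=\E\,\Phi(\omega+rZ),\quad Z\sim\N(0,I_d/d).
\]
Both functions are convex and $2$-Lipschitz, and
\begin{equation}\label{eq:sandwich}
\HF(\Pi_\K\omega)\le\Phi(\omega)\le\Phi_r(\omega)\le\Phi(\omega)+2r .
\end{equation}
Further Gaussian noise has only a second-order effect on $\Phi_r$, with no dependence on $d$.

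\begin{claim}\label{clm:smooth}
For fixed $\omega$ and $\xi\sim\N(0,\lambda^2I_d/d)$, we have $\E\,\Phi_r(\omega+\xi)\le\Phi_r(\omega)+\lambda^2/r$.
\end{claim}

\begin{proof}
The left side equals $\E\,\Phi(\omega+\sqrt{r^2+\lambda^2}\,Z)$. This exceeds $\Phi_r(\omega)$ by at most $2(\sqrt{r^2+\lambda^2}-r)\,\E\|Z\|\le\lambda^2/r$.
\end{proof}

\subsubsection{Algorithm}

Let $B$ be a power of two. For $0\le j\le B$, let $\mathcal D(j)$ be the partition of $[j]$ into dyadic intervals given by the binary expansion of $j$, with $\mathcal D(0)=\emptyset$.

\begin{algorithm}[H]
\caption{Private smoothed descent with moving queries}\label{alg:main}
{\bf Input:} Integers $1\le H\le T$, batch size $B$, and $\eta,\sigma,r>0$\;
Choose any $w_0=z_0\in\K$\;
\For{phases $t=1,\dots,T$}{
 Set $\tau_t=1/\min\{t,H\}$\;
 \For{$j=1,\dots,B$}{
  Let $q_j=(1-\tau_t)w_{t-1}+\tau_t\big(z_{t-1}-\eta\sum_{I\in\mathcal D(j-1)}Y_I\big)$\;
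  Draw $Z_j\sim\N(0,I_d/d)$ and a uniform index $i_j\in[N]$, and query $(\omega_j,i_j)$, where $\omega_j=q_j+rZ_j$\;
  Let $g_j$ be the slope of the answer plus a subgradient of $\mathrm{dist}(\cdot,\K)$ at $\omega_j$\;
  For each dyadic interval $I\subseteq[B]$ that ends at $j$, let $Y_I=\sum_{j'\in I}g_{j'}+V_I$ with a fresh $V_I\sim\N(0,\sigma^2I_d)$\;
 }
 Set $w_t=\frac1B\sum_{j=1}^Bq_j$ and $z_t=z_{t-1}-\eta Y_{[B]}$\;
}
{\bf Return:} $\out=\Pi_\K\bar w$, where $\bar w=\frac1T\big(Hw_T+\sum_{t=H}^{T-1}w_t\big)$\;
\end{algorithm}

\subsubsection{Utility and Privacy}

The privacy guarantee follows from standard tools, and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:privacy}
Suppose $\epsilon\le1$, $\Lambda\ge\max\{1+\log_2B,\ \log((T+1)/\delta)\}$, $\sigma=8\Lambda$ and $B\sqrt{T\Lambda}\le\epsilon N/24$. Then the output of Algorithm~\ref{alg:main}, together with all its query points, is $(\epsilon,\delta)$-differentially private.
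\end{lemma}

\begin{lemma}\label{lem:utility}
Let $\Lambda\ge1+\log_2B$ and $\nu^2=\eta^2\sigma^2d\Lambda$. For every $\zeta$-oracle,
\[
\E[\HF(\out)]-\HF(\omega^*)\le\frac{1+T\nu^2}{2\eta BT}+2\eta+H\zeta+\frac{(2+\log H)\nu^2}{rH}+2r .
\]
\end{lemma}

\begin{proof}
Let $\Delta_t=\E\,\Phi_r(w_t)-\Phi_r(\omega^*)$ and $D_t=\E\|z_t-\omega^*\|^2$. Fix a phase $t$, write $\tau=\tau_t$, and separate the gradients from the noise:
\[
y_j=z_{t-1}-\eta\sum_{j'<j}g_{j'},\qquad\xi_j=-\eta\sum_{I\in\mathcal D(j-1)}V_I .
\]
Then $\omega_j=(1-\tau)w_{t-1}+\tau y_j+\tau\xi_j+rZ_j$. We compare this point with
\[
u_j=(1-\tau)w_{t-1}+\tau\omega^*+\tau\xi_j+rZ_j .
\]
The index $i_j$ is uniform and independent of $(\omega_j,u_j)$, and $Z_j$ is independent of $q_j$. So \eqref{eq:sub} gives
\[
\E\,\Phi_r(q_j)=\E\,\Phi(\omega_j)\le\E\,\Phi(u_j)+\tau\,\E\ip{g_j}{y_j-\omega^*}+\zeta .
\]
The vectors $w_{t-1}$, $\xi_j$ and $Z_j$ are independent, and $\xi_j$ is a spherical Gaussian with $\E\|\xi_j\|^2\le\nu^2$. By Claim~\ref{clm:smooth} and convexity,
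\[
\E\,\Phi(u_j)\le(1-\tau)\,\E\,\Phi_r(w_{t-1})+\tau\,\Phi_r(\omega^*)+\frac{\tau^2\nu^2}r .
\]
Note that we do not need $g_j$ or $y_j$ to be independent of $\xi_j$.

Since $y_{j+1}=y_j-\eta g_j$ and $\|g_j\|\le2$, expanding squares gives
\[
\sum_{j=1}^B\ip{g_j}{y_j-\omega^*}\le\frac{\|z_{t-1}-\omega^*\|^2-\|y_{B+1}-\omega^*\|^2}{2\eta}+2\eta B .
\]
The noise $V_{[B]}$ is drawn after $y_{B+1}$ is determined, so $D_t\le\E\|y_{B+1}-\omega^*\|^2+\nu^2$. We average over $j$, use $\Phi_r(w_t)\le\frac1B\sum_j\Phi_r(q_j)$, and multiply by $A_t=1/\tau_t=\min\{t,H\}$. This yields
\[
A_t\Delta_t-(A_t-1)\Delta_{t-1}\le\frac{D_{t-1}-D_t+\nu^2}{2\eta B}+2\eta+H\zeta+\frac{\tau_t\nu^2}r .
\]
Over $t=1,\dots,T$, the left sides sum to $H\Delta_T+\sum_{t=H}^{T-1}\Delta_t$. By convexity this is at least $T(\E\,\Phi_r(\bar w)-\Phi_r(\omega^*))$. On the right, $D_0\le1$ and $\sum_t\tau_t\le1+\log H+T/H\le(2+\log H)T/H$. Divide by $T$ and apply \eqref{eq:sandwich}.
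\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for ERM]
Let $\beta=\alpha/8$, so that $\zeta\le\beta$. Set $\Lambda=\lceil10\log(N/\delta)\rceil$, $\sigma=8\Lambda$, $r=\beta$, and
\[
H=\left\lceil\min\Big\{\frac1\beta,\frac\beta\zeta\Big\}\right\rceil,\qquad
T=\left\lceil\max\Big\{\frac2\beta,\frac1{\beta^2H},\frac1{\beta^2d}\Big\}\right\rceil,\qquad
B_0=\frac{\sigma\Lambda\sqrt d}{\beta\sqrt T},
\]
where $\beta/0=\infty$. Then $H\le T\le2/\beta^2$ and $B_0\ge1$. Let $B$ be the power of two in $[B_0,2B_0)$, and let $\eta=1/(\beta BT)$.

We have $B\sqrt{T\Lambda}\le16\Lambda^{5/2}\sqrt d/\beta$, which is at most $\epsilon N/24$ by the hypothesis on $\alpha$. In particular $B\le N$ and $1/\beta\le N$. So $\Lambda$ is at least $1+\log_2B$, $\log((T+1)/\delta)$ and $2+\log H$, and Lemma~\ref{lem:privacy} gives privacy.

The choice of $B$ gives $\nu^2\le1/(\Lambda T)$. It also gives $BT\ge\sqrt{dT}/\beta\ge1/\beta^2$, so $\eta\le\beta$. The five terms in Lemma~\ref{lem:utility} are therefore at most $\beta$, $2\beta$, $2\beta$, $\beta$ and $2\beta$, which sum to $\alpha$. Finally, $T=O((\alpha+\kappa+1/d)/\alpha^2)$, so the number of queries is
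\[
BT=O\left(\frac{\Lambda^2\sqrt{dT}}\alpha\right)=O\left(\Lambda^2\cdot\frac{1+\sqrt{d(\alpha+\kappa)}}{\alpha^2}\right).\qedhere
\]
\end{proof}

\section{Differentially Private SCO}\label{sec:sco}

The lower bound needs no reduction between the two problems, because all the hard losses are small at the same point.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for SCO]
Let $\mathcal P$ be uniform on $[M]$, so that $S$ has the distribution required by Theorem~\ref{thm:hard}. The bounds $f(\omega,b)\ge a-a\ip sq$ and $f(\omega^\circ,b)\le a/4$ hold for every $b$. Hence \eqref{eq:acc} holds with $F$ in place of $\HF$, and the rest of the proof in Section~\ref{sec:ermlower} is unchanged.
\end{proof}

For the upper bound we use the iterative localization of Feldman, Koren and Talwar \cite{fkt20}, as \cite{kll21} do. Our ERM algorithm cannot reach an error below $\zeta$, so we solve every stage to the same accuracy and lose a logarithmic factor. A similar reduction appears in \cite{mn25}. We need the stability of regularized ERM.

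\begin{fact}[\cite{sss09}]\label{fact:stable}
Let the losses be convex and $1$-Lipschitz, and fix $\lambda>0$ and $\omega',y\in\K$. Let $\hat\omega$ minimize over $\K$ the empirical loss of $N'$ independent samples plus $\lambda\|\omega-\omega'\|^2$. Then
\[
\E[F(\hat\omega)]-F(y)\le\lambda\|y-\omega'\|^2+O\big(1/(\lambda N')\big).
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for SCO]
Let $\beta=\alpha/(C'\log(1/\alpha))$ for a large constant $C'$, and let $k=\lceil2\log_2(1/\beta)\rceil$. Split the data into $k$ disjoint parts of size $N'=\lfloor N/k\rfloor$. Choose any $\omega_0\in\K$. In stage $i$, let $\lambda_i=2^i\beta$, and let $\hat\omega_i$ minimize over $\K$ the empirical loss of part $i$ plus $\lambda_i\|\omega-\omega_{i-1}\|^2$. Comparing with $\omega_{i-1}$ shows that $\hat\omega_i$ lies in
\[
\K_i=\{\omega\in\K:\|\omega-\omega_{i-1}\|\le1/\lambda_i\}.
\]
Extend the regularizer linearly in the radius beyond $1/\lambda_i$. This gives a known convex $2$-Lipschitz function on $\R^d$. Adding its tangents to the answers gives a $\zeta$-oracle for the regularized losses. We divide these losses by $3$ and run the ERM algorithm over $\K_i$ with accuracy $\beta$. The hypotheses on $\alpha$ and $\kappa$ allow this, and also give $\beta\ge1/\sqrt N$. By strong convexity, the output $\omega_i$ satisfies
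\[
\lambda_i\,\E\|\omega_i-\hat\omega_i\|^2\le3\beta .
\]

Let $\hat\omega_0$ minimize $F$ over $\K$. Conditionally on the earlier stages, apply Fact~\ref{fact:stable} with $\omega'=\omega_{i-1}$ and $y=\hat\omega_{i-1}$. The term $\lambda_i\E\|\hat\omega_{i-1}-\omega_{i-1}\|^2$ is at most $2\beta$ for $i=1$, and at most $6\beta$ for $i>1$. Also $\E\|\omega_k-\hat\omega_k\|\le\sqrt{3\cdot2^{-k}}\le2\beta$. Summing over the stages,
\[
\E[F(\omega_k)]-F(\hat\omega_0)\le2\beta+\sum_{i=1}^k\left(6\beta+O\Big(\frac1{2^i\beta N'}\Big)\right)=O(k\beta),
\]
which is at most $\alpha$ when $C'$ is large enough.

Each record is used in one stage. It affects later stages only through the output and the query points of that stage, and these are private by Lemma~\ref{lem:privacy}. So the whole algorithm is $(\epsilon,\delta)$-differentially private. Running $k$ stages with $\beta$ in place of $\alpha$ changes the number of queries by a polylogarithmic factor.
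\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:privacy}}\label{app}

We use three published results.

\begin{fact}[Gaussian mechanisms \cite{bs16}]\label{fact:gauss}
Suppose adaptively chosen vector statistics are released one after another, each with independent $\N(0,\sigma^2I)$ noise. Suppose that for each pair of neighboring inputs there are numbers $\Delta_k$ with $\sum_k\Delta_k^2\le2\rho\sigma^2$, such that the $k$-th statistic differs by at most $\Delta_k$ in norm for every value of the earlier releases. Then for every $\delta'\in(0,1)$ the whole sequence is $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-differentially private.
\end{fact}

\begin{fact}[Sampling with replacement \cite{bnsv15}]\label{fact:sample}
Suppose a mechanism on $B$ records is $(1,\delta')$-differentially private and $N\ge2B$. Running it on $B$ records sampled uniformly with replacement from $N$ records is $\big(\frac{6B}N,\ e^{6B/N}\frac{4B}N\delta'\big)$-differentially private.
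\end{fact}

\begin{fact}[Advanced composition, Theorem 3.20 in \cite{dr14}]\label{fact:comp}
For every $\delta'\in(0,1)$, the adaptive composition of $T$ mechanisms that are each $(\epsilon_0,\delta_0)$-differentially private is
$\big(\epsilon_0\sqrt{2T\log(1/\delta')}+T\epsilon_0(e^{\epsilon_0}-1),\ T\delta_0+\delta'\big)$-differentially private.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Fix the oracle and condition on all the vectors $Z_j$, which are independent of the data. The query points and the output are then functions of the sums $Y_I$, so it suffices to show that these sums are private.

Fix the sums of all earlier phases, and view the current phase as a mechanism on its $B$ sampled records. Release the $Y_I$ in order of their right endpoints. Before a sum ending at $j$ is released, the earlier releases determine the entire sequence of query points up to $\omega_j$. Given this sequence, each $g_{j'}$ with $j'\le j$ depends only on the $j'$-th sampled record, by Definition~\ref{def:oracle}. Changing one sampled record therefore changes at most $1+\log_2B\le\Lambda$ statistics, each by at most $2$.

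Fact~\ref{fact:gauss} applies with $\rho=2\Lambda/\sigma^2=1/(32\Lambda)$, and shows that the phase is $(1,e^{-\Lambda})$-differentially private in its sampled records. We have $B\le N/24$. By Fact~\ref{fact:sample}, the phase is $(\epsilon_0,e^{-\Lambda})$-differentially private in $S$, where
\[
\epsilon_0=\frac{6B}N\le\frac{\epsilon}{4\sqrt{T\Lambda}} .
\]
Now apply Fact~\ref{fact:comp} with $\delta'=e^{-\Lambda}$. The first parameter is at most $\epsilon_0\sqrt{2T\Lambda}+2T\epsilon_0^2\le\epsilon$, and the second is $(T+1)e^{-\Lambda}\le\delta$.
\end{proof}

\end{document}
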